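# Sketched Sparse Least-Squares Regression with Optimal Non-Asymptotic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the solution of a LASSO or elastic net problem can be recovered after a Johnson–Lindenstrauss (JL) transform has compressed the data. Yang, Zhang, Lin and Jin bounded the squared optimization error by a quantity proportional to $\log(d/\delta)$, where $d$ is the dimension and $\delta$ is the failure probability. For the same convex program, we replace this factor by $\log(1+\frac{D}{\kappa s})+\frac{\log(1/\delta)}{\kappa s}$. Here $s$ is the sparsity, $\kappa$ is the condition number, and $D\le d$ counts the nearly active features. The new factor can be as small as $1/\kappa$, and at constant confidence no tuning of the program improves it in the worst case. A cardinality constraint removes a factor $\kappa$ from their bound on every instance and attains the minimax error over all oblivious sketches. As an application, we determine the optimal sketch size for a $(1+\epsilon)$-approximation of the LASSO objective, closing a gap left by Mai et al.

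## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a data matrix and $y\in\mathbb R^n$ a target vector. Sparse least-squares regression asks for a minimizer $w_*$ of
$$F(w)=\tfrac12\|Xw-y\|_2^2+\tfrac\lambda2\|w\|_2^2+\tau\|w\|_1,\qquad \tau>0,\ \lambda\ge0. \tag{1}$$
The case $\lambda=0$ is the LASSO, and $\lambda>0$ is the elastic net. The customary factor $1/n$ is absorbed into $X$ and $y$.

For large $n$, one can draw a JL transform $A\in\mathbb R^{m\times n}$ and keep only $AX$ and $Ay$. Write $\widehat F$ for the objective (1) on these compressed data. Yang, Zhang, Lin and Jin [1] proposed the estimator
$$\widehat w\in\arg\min_w\ \widehat F(w)+\sigma\|w\|_1 . \tag{2}$$
Suppose that $w_*$ is $s$-sparse, its residual has norm at most $\eta$, and the columns of $X$ have norm at most $R$. Let $\Lambda$ be $\lambda$ or a restricted eigenvalue. Their main theorems give, with probability $1-\delta$ and for $p\in\{1,2\}$,
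$$\|\widehat w-w_*\|_p\le C\,\frac{\eta R}{\Lambda}\sqrt{\frac{s^{2/p}\,\ell}{m}},\qquad\text{where } \sigma\asymp \eta R\sqrt{\ell/m}, \tag{3}$$
with $\ell=\log(d/\delta)$. Put $\kappa=R^2/\Lambda$. Our results differ from theirs, and from later work, in four ways.

- **A smaller error for the same program.** For $\kappa\ge1$ we prove (3) with
$$\ell_*=\log\Big(1+\frac{D}{\kappa s}\Big)+\frac{\log(1/\delta)}{\kappa s}, \tag{4}$$
where $D\le d$ is defined in (6). For generic data, $D\le s+1$ once $m$ is large enough. The $\ell_2$ error at constant confidence is then $O(\eta\sqrt{s/(m\Lambda)})$, a gain of $\sqrt{\kappa\log d}$. With $\sigma=0$, our bound on the objective needs no eigenvalue condition.

- **The optimal error for that program.** For some instances with $D=d$, no choice of $\sigma$ improves on the first term of (4), even if $\sigma$ is chosen with knowledge of $w_*$ and $A$.

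- **The optimal error for any method.** Replacing the added penalty by a cardinality constraint improves $R/\Lambda$ to $1/\sqrt\Lambda$ on every instance. A matching lower bound holds for all oblivious sketches and all decoders. This estimator is not efficient for large $s$.

- **The optimal sketch size for the LASSO.** For normalized data, a $(1+\epsilon)$-approximation requires $\Theta(\tau^{-2}(\log(2+\tau^2d)+1/\epsilon))$ rows. The best previous upper bound was $O(\tau^{-2}\epsilon^{-2}\log d)$ [2].

Section 2 discusses related work. Section 3 presents the method and the upper bounds, and Section 4 the lower bounds and the application. All proofs are in the appendix.

## 2 Related Work

**Sparse Recovery Analysis.** Restricted eigenvalue analysis of the LASSO goes back to [3]. In the statistical model, best-subset selection attains the minimax rate [4]. The LASSO admits bounds with $\log(d/s)$ and an additive $\log(1/\delta)$ [5], but it can be suboptimal under every tuning on ill-conditioned designs [6]. We borrow the following ideas from this literature:

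- weighted union bounds over models [7];
- projecting the noise onto a few columns before applying Hölder's inequality [8];
- isolating the nearly active features [9];
- passing from sparse vectors to all vectors [10, 11].

With equal weights, the first inequality of our Lemma 1 is an analogue of Bellec's bound on localized Gaussian widths [12]. *Our new step is to let the dual slack of each feature determine its weight, and to derive the resulting inequalities from the JL property alone.*

**Approximate Least-squares Regression.** Sarlós [13] analyzed JL sketches for unregularized least squares. For $\ell_1$-constrained least squares, Pilanci and Wainwright [14] showed that $O(\epsilon^{-2}\min\{\operatorname{rank}X,\kappa s\log d\})$ sub-Gaussian rows give a $(1+\epsilon)$-approximation. Faster sketches are treated in [15, 16]. Iterative methods [17, 18] converge geometrically, but they return to the full data in every round. The paper [17] also proves a lower bound for estimating a statistical parameter from one sketch. *We compress once, and both our upper and lower bounds concern the distance to $w_*$.*

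**Sketching the LASSO Objective.** Assuming $\|X\|_2\le1$ and $\|y\|_2\le1$, Mai et al. [2] showed that $O(\tau^{-2}\epsilon^{-2}\log(d/\delta))$ Gaussian rows suffice. Their lower bound does not depend on $\epsilon$. The same upper bound is the baseline in recent work on distributed sketching [19]. *We show that the correct dependence is $1/\epsilon$, and that it adds to the logarithm instead of multiplying it.*

## 3 Sparse Least-Squares Regression on Compressed Data

**Notations.** The columns of $X$ are $x_1,\dots,x_d$, with $\|x_j\|_2\le R$. Fix a minimizer $w_*$ of (1) with support $S$, where $|S|\le s$ and $1\le s\le d$. Put $\mathbf e=Xw_*-y$, and let $\eta>0$ satisfy $\|\mathbf e\|_2\le\eta$. Write
$$E=A^\top A-I,\qquad \|v\|_H^2=\|Xv\|_2^2+\lambda\|v\|_2^2 .$$
The extreme values of $\|Xv\|_2^2$ over $k$-sparse unit vectors are $\phi_{\min}(k)$ and $\phi_{\max}(k)$. Throughout, $0<\delta\le1/3$ and $p\in\{1,2\}$. The letter $C$ denotes large constants that depend only on the JL constant $c$ of Section 3.2, and $c_0,c_1$ denote small positive universal constants.

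**Assumption 1.** There is $\Lambda>0$ such that $\|v\|_H^2\ge\Lambda\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\|v\|_2$. We put $\kappa=R^2/\Lambda$.

For the elastic net this always holds with $\Lambda=\lambda$. For the LASSO it forces $\kappa\ge1$, and it is the condition used in the proof in [1].

The LASSO theorem in [1] is stated with $\phi_{\min}(16s)$, which is not sufficient on its own. Take $x_2,\dots,x_{17}$ orthonormal, $x_1=y=\frac1{16}\sum_{j\ge2}x_j$ and $\tau=1/32$. Then $\phi_{\min}(16)>0$ and $(\frac12,0,\dots,0)$ minimizes (1), but (2) always has a minimizer whose first coordinate is zero.

Besides (2), we study
$$\widetilde w\in\arg\min\{\widehat F(w):\|w\|_0\le s\}. \tag{5}$$
Our upper bounds hold for every choice of minimizer. Define
$$\sigma_0=\frac{120\,cR\eta}{\sqrt m},\qquad \mu_j=(\tau-|x_j^\top\mathbf e|)_+,\qquad D=\sum_{j=1}^d\exp(-\mu_j^2/\sigma_0^2). \tag{6}$$
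The optimality conditions give $\mu_j=0$ on $S$, so $|S|\le D\le d$. Also, $D$ is non-increasing in $m$. We write the added parameter in (2) as $\sigma=\sigma_0\sqrt\ell$.

**Geometric Interpretation.** Each feature outside $S$ obeys the dual constraint $|x_j^\top\mathbf e|\le\tau$, with slack $\mu_j$. Compression perturbs this constraint by $O(\sigma_0)$, so $D$ is a soft count of the constraints at risk.

The choice of $\sigma$ in [1] widens the constraints until none is violated. We tolerate about $De^{-\ell}$ violations. Each costs only $O(\eta^2/m)$ in the objective, however correlated the features are. Widening costs $\sigma^2s/\Lambda\asymp\kappa s\ell\,\eta^2/m$. Balancing these two costs gives (4).

### 3.1 Optimization

Problem (2) is an ordinary LASSO or elastic net on $m$ rows, so the solver discussed in [1] applies at the same cost. Problem (5) can be solved by enumerating the $\binom ds$ supports.

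The value $\ell_*$ involves $D$, which can be replaced by any upper bound, such as $d$. Alternatively, one can use the following *selection rule*, which needs only $R$ and $\eta$. Solve (2) for $\ell=0,1,\dots,\lceil\log(1+d)\rceil$, and call the solutions $w_\ell$. Form the objective $\widehat F'$ with an independent copy $A'$ of $A$. Return the $w_\ell$ that minimizes $\widehat F'(w_\ell)+8c^2\eta^2\ell/m$.

### 3.2 JL Transforms and Running Time

Let $1\le u_0\le m$. We say that a random matrix $A\in\mathbb R^{m\times n}$ has *level $u_0$* if, for every fixed $x$ and all $1\le u\le u_0$,
$$\Pr\Big(\big|\|Ax\|_2^2-\|x\|_2^2\big|>c\sqrt{u/m}\,\|x\|_2^2\Big)\le e^{-u}. \tag{7}$$
Gaussian and Rademacher matrices have level $m$ with a universal $c$. For them, "level $u_0$" simply means $m\ge u_0$. The sparse transforms of [20] have level $u_0$ with $O(\sqrt{mu_0})$ nonzeros per column, so they compress $X$ in time $O(\mathrm{nnz}(X)\sqrt{mu_0})$.

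### 3.3 Theoretical Guarantees

We begin with two lemmas. The first places no condition on $X$ beyond the column norms.

**Lemma 1.** *Fix $a_1,\dots,a_d\ge0$ and an integer $k\ge1$. Put $Z=\sum_je^{-a_j}$ and $B(v)=R\sum_j\sqrt{a_j}\,|v_j|$. Let $L\ge k\log(1+Z/k)+\log(1/\delta)$, and let $A$ have level $C(L+\log d)$. With probability at least $1-\delta$, every $k$-sparse $v$ satisfies*
$$|\langle E\mathbf e,Xv\rangle|\le\frac{15c\eta}{\sqrt m}\big(\sqrt L\,\|Xv\|_2+B(v)\big),\qquad \|Xv\|_2\le2\|AXv\|_2+\frac{B(v)}{\sqrt L}.$$

**Lemma 2.** *Let $N(\gamma)=|\{j:\mu_j<\gamma\}|$. Then $D\le N(\gamma)+d\exp(-\gamma^2/\sigma_0^2)$ for all $\gamma>0$. Moreover:*

*(a) $N(\tau/2)\le4\|X\|_2^2\eta^2/\tau^2$.*

*(b) Suppose that Assumption 1 holds, that $\gamma<\tau/2$, and that (1) has an $s$-sparse minimizer when $\tau$ is replaced by $\tau-2\gamma$. Then $N(\gamma)<s+k$ for every integer $k>4s\phi_{\max}(k)/\Lambda$.*

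*(c) Suppose that $\lambda>0$ or $\phi_{\min}(s+1)>0$. For Lebesgue-almost every $y$, any $s$-sparse minimizer has $\mu_j>0$ for all $j\notin S$.*

**Theorem 1 (Excess Objective).** *Let $\ell\ge0$, $\sigma=\sigma_0\sqrt\ell$ and*
$$L=\max\{64\kappa s\ell,\ |S|+De^{-\ell}+\log(1/\delta)\}.$$
*Suppose that Assumption 1 holds and that $A$ has level $C(L+\log d)$. With probability at least $1-\delta$,*
$$\tfrac12\|\widehat w-w_*\|_H^2\le F(\widehat w)-F(w_*)\le C\eta^2L/m .$$
*If $\ell=0$, the first entry of the maximum is zero and Assumption 1 is not needed.*

**Theorem 2 (Optimization Error for Elastic Net and LASSO).** *Let $\sigma=\sigma_0\sqrt\ell$. The bound (3) holds with probability at least $1-\delta$ in each of the following cases.*

*(a) Assumption 1 holds with $\kappa\ge1$, $\ell\ge\ell_*$, and $A$ has level $C(\kappa s\ell+\log d)$.*

*(b) $\Lambda=\lambda>0$, $\ell\ge\log(1+D/(s\delta))$, and $A$ has level $\log(4d/\delta)$.*

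**Remark.** Both thresholds for $\ell$ are at most $\log(2d/\delta)$, so the bound is never worse in order than that of [1]. Part (b) covers the elastic net when $m$ or $\kappa$ is small. For the LASSO, [1] needs $m$ quadratic in a restricted condition number. With $\ell=\ell_*$, part (a) needs only
$$m\gtrsim\kappa s\log\big(1+D/(\kappa s)\big)+\log(d/\delta),$$
and the right side is at most $D+\log(d/\delta)$.

Since $\kappa s\ell_*\le D+\log(1/\delta)$, this choice also gives
$$\|\widehat w-w_*\|_2\le C\eta\sqrt{\frac{D+\log(1/\delta)}{m\Lambda}} .$$
Lemma 2 bounds $D$ independently of $d$ in three situations. Put $\gamma=\sigma_0\sqrt{\log d}$, which is the order of the parameter added in [1].

- If $\gamma\le\tau/2$, then $D\le4\|X\|_2^2\eta^2/\tau^2+1$.
- If the solution is still $s$-sparse at $\tau-2\gamma>0$, then $D\le s+k$, with $k$ as in Lemma 2(b).
- If $\gamma\le\min_{j\notin S}\mu_j$, then $D\le s+1$. By Lemma 2(c), this holds for generic $y$ and all large $m$.

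In contrast, if $\tau\le\sigma_0$ then $D\asymp d$, and the improvement is that given by (4) with $D=d$.

**Proposition 1.** *Under the hypotheses of Theorem 2(a) with $\ell=\ell_*$, the output $w$ of the selection rule satisfies $F(w)-F(w_*)\le C\eta^2\kappa s\ell_*/m$ with probability at least $1-2\delta$. If $\Lambda=\lambda$, it therefore satisfies the error bound in (3) with $p=2$ and $\ell=\ell_*$.*

**Theorem 3 (Optimization Error under a Cardinality Constraint).** *Let $L_D=s\log(1+D/s)+\log(1/\delta)$, and let $A$ have level $C(L_D+\log d)$. With probability at least $1-\delta$, we have $F(\widetilde w)-F(w_*)\le C\eta^2L_D/m$. If $\Lambda_0=\lambda+\phi_{\min}(2s)$ is positive, then on the same event*
$$\|\widetilde w-w_*\|_p\le C\frac{\eta}{\sqrt{\Lambda_0}}\sqrt{\frac{s^{2/p-1}L_D}{m}} .$$

**Remark.** Assumption 1 implies $\Lambda_0\ge\Lambda$. Thus Theorem 3 gains a factor $\sqrt\kappa$ over [1] even when $D=d$.

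## 4 Lower Bounds and the Optimal Sketch Size

We first show that Theorem 2(a) gives the correct worst-case error of (2) at constant confidence.

**Theorem 4 (Lower Bound for Every $\sigma$).** *Let $0<\Lambda\le1/2$, $0\le\lambda\le\Lambda$ and $n>d\ge3s$. There are $X,y,\tau$ with $R=\eta=1$, $|S|=s$ and $D=d$ that satisfy Assumption 1 and have the following property. If $A$ has independent $\mathcal N(0,1/m)$ entries and $m$ is sufficiently large, then with probability at least $c_0$,*
$$\|\widehat w-w_*\|_p\ge\frac{c_0}{\Lambda}\sqrt{\frac{s^{2/p}\log(1+d/(\kappa s))}{m}}\qquad\text{for all }\sigma\ge0 .$$
*The threshold for $m$ does not depend on $n$.*

An *oblivious method* draws $A\in\mathbb R^{m\times n}$ from an arbitrary distribution that does not depend on the data. It then applies a possibly randomized decoder to $A$, $Ay$ and the whole of $X$.

**Theorem 5 (Lower Bound for Every Method).** *Let $\delta\le1/12$, $L_d=s\log(1+d/s)+\log(1/\delta)$, $m\ge L_d$ and $n\ge C(m+d)$. Let $\Lambda>0$ satisfy $\lambda\le\Lambda\le\lambda+R^2$. Put $\phi=\min\{\Lambda,R^2\}$, and let $\tau\le\frac\eta4\sqrt{\phi/d}$. For every oblivious method there is an instance with parameters $s,R,\eta$, satisfying Assumption 1, on which the output $w$ obeys*
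$$\|w-w_*\|_p\ge c_0\,\eta\min\Big\{\frac1{\sqrt\Lambda},\frac R\Lambda\Big\}\sqrt{\frac{s^{2/p-1}L_d}{m}}$$
*with probability greater than $\delta$.*

**Remark.** For $\kappa\ge1$ and $m\ge CL_d$, this matches Theorem 3 in $s,d,m,\eta,\Lambda$ and $\delta$. For $\Lambda=\lambda>R^2$ and constant $\delta$, it matches Theorem 2(b).

A reduction from [21, 22] suggests that the gap between Theorems 4 and 5 is computational. Let $(y,X)$ have Gram matrix $I-zz^\top/(s+2)$, where $z=(-1,z')$ and $z'\in\{0,\pm1\}^d$ has $s$ nonzeros. For $\lambda=0$ and $\tau=1/(2s+4)$, we get $w_*=z'/4$, $\Lambda=2/(s+2)$ and $R=\eta=1$. The rows of a Gaussian sketch are rescaled independent samples with this covariance. For $d$ polynomial in $s$, an efficient decoder of $(AX,Ay)$ with error $\Lambda^{-1+\epsilon}\sqrt{s\log d/m}$ would recover most of the spike $z$ from $s^{2-\epsilon}$ samples. This is conjectured to be impossible. None of our theorems uses the conjecture.

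Finally, we apply these results to the problem of [2]. No sparsity or eigenvalue assumption is made.

**Theorem 6 (Optimal Sketch Size for the LASSO).** *Let $\lambda=0$, $\tau\le1/4$ and $0<\epsilon\le1$. Consider instances with $\|X\|_2\le1$ and $\|y\|_2\le1$.*

*(a) If $A$ has level $C\big(\tau^{-2}\log(2+\tau^2d)+(\tau^{-2}+\log(1/\delta))/\epsilon\big)$, then (2) with $\sigma=0$ satisfies $F(\widehat w)\le(1+\epsilon)F(w_*)$ with probability at least $1-\delta$.*

*(b) Let $\epsilon\le c_0$, $d\ge\tau^{-2}$ and $n\ge C(m+d)$. Any oblivious method that achieves this guarantee on every instance with probability at least $11/12$ has $m\ge c_0\tau^{-2}(\log(2+\tau^2d)+1/\epsilon)$.*

## 5 Conclusions

The error of sketched sparse regression is controlled by the number of nearly active features. Choosing the added regularization accordingly improves the bounds of [1] and gives the optimal worst-case error of their convex program. We also determined the minimax error over all oblivious methods and the optimal sketch size for the LASSO objective. Our lower bounds require $n$ to be at least of order $d$, and Theorem 4 is asymptotic in $m$. We leave open whether these restrictions can be removed.

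## References

[1] T. Yang, L. Zhang, Q. Lin, R. Jin. Fast sparse least-squares regression with non-asymptotic guarantees. arXiv:1507.05185, 2015.

[2] T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, D. Woodruff. Optimal sketching bounds for sparse linear regression. *AISTATS*, 2023.

[3] P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[4] G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.

[5] P. Bellec, G. Lecué, A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.

[6] R. Pathak, C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382, 2024.

[7] L. Birgé, P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 2001.

[8] A. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 2017.

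[9] V. Koltchinskii, S. Minsker. $L_1$-penalization in functional linear regression with subgaussian design. *J. Éc. polytech. Math.*, 2014.

[10] M. Rudelson, S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory*, 2013.

[11] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[12] P. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, 2019.

[13] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

[14] M. Pilanci, M. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inf. Theory*, 2015.

[15] J. Bourgain, S. Dirksen, J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geom. Funct. Anal.*, 2015.

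[16] M. Dereziński. Algorithmic Gaussianization through sketching: converting data into sub-gaussian random designs. *COLT*, 2023.

[17] M. Pilanci, M. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

[18] Y. Yang, P. Li. Sketching for convex and nonconvex regularized least squares with sharp guarantees. *ICLR*, 2025.

[19] Shashank S, M. Chakraborty, S. Kar. Communication-efficient distributed sketching for sparse linear regression. arXiv:2611.38558, 2026.

[20] D. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 2014.

[21] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

[22] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

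[23] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[24] P. Rigollet, J.-C. Hütter. *High-Dimensional Statistics*. Lecture notes, MIT.

## Appendix A. Proofs of Main Theorems

The optimality of $w_*$ means that $g=-(X^\top\mathbf e+\lambda w_*)$ lies in $\tau\,\partial\|w_*\|_1$. For any $w$, put $\Delta=w-w_*$ and
$$G(w)=\sum_j(\tau|w_j|-g_jw_j)\ \ge\ \sum_{j\notin S}\mu_j|\Delta_j| .$$
Expanding the squares and using $\langle g,w_*\rangle=\tau\|w_*\|_1$ gives
$$F(w)-F(w_*)=\tfrac12\|\Delta\|_H^2+G(w), \tag{8}$$
$$\widehat F(w)-\widehat F(w_*)=\tfrac12\|AX\Delta\|_2^2+\tfrac\lambda2\|\Delta\|_2^2+G(w)+\langle E\mathbf e,X\Delta\rangle. \tag{9}$$

Now take $w=\widehat w$, and put
$$t=\|\Delta\|_H,\qquad h^2=\|AX\Delta\|_2^2+\lambda\|\Delta\|_2^2,\qquad W=G(\widehat w)+\sigma\|\Delta_{S^c}\|_1 .$$
We have $\|w_*\|_1-\|\widehat w\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1$. Comparing the objective in (2) at $\widehat w$ and at $w_*$ therefore gives
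$$\tfrac12h^2+W\le\sigma\|\Delta_S\|_1+|\langle E\mathbf e,X\Delta\rangle|. \tag{10}$$

### A.1 Proof of Theorem 1

Apply Lemma 1 with $k=d$, with $a_j=0$ on $S$, and with $a_j=(\mu_j+\sigma)^2/\sigma_0^2$ off $S$. This is allowed because
$$d\log(1+Z/d)\le Z\le|S|+De^{-\ell}.$$
Put $\nu=15c\eta/\sqrt m$ and $r=\nu\sqrt L$. Since $\sigma_0=8R\nu$, we have $B(\Delta)\le W/(8\nu)$. The lemma yields
$$|\langle E\mathbf e,X\Delta\rangle|\le rt+W/8,\qquad t\le2h+W/(8r). \tag{11}$$

Next we show that
$$\sigma\|\Delta_S\|_1\le\max\{rt,\ W/3\}. \tag{12}$$
This is trivial if $\sigma=0$. Otherwise there are two cases.

- If $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$, Assumption 1 gives $\sigma\|\Delta_S\|_1\le\sigma\sqrt{s/\Lambda}\,t=8\nu\sqrt{\kappa s\ell}\,t\le rt$.
- If not, then $\|\Delta_S\|_1\le\sqrt s\|\Delta\|_2\le\|\Delta\|_1/4$, so $\|\Delta_S\|_1\le\|\Delta_{S^c}\|_1/3$.

Combining (10)–(12),
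$$\tfrac12h^2+W\le2rt+\tfrac13W+\tfrac18W\le4rh+\tfrac{17}{24}W .$$
Thus $\frac12h^2+\frac14W\le4rh$. Together with (11), this implies
$$h\le8r,\qquad W\le32r^2,\qquad t\le20r. \tag{13}$$
By (8), $\frac12t^2\le F(\widehat w)-F(w_*)\le232r^2$. ∎

### A.2 Proof of Theorem 2

**(a)** Let $x=D/(\kappa s)$. We have $x/(1+x)\le\log(1+x)$ and $\min\{x,1\}\le2\log(1+x)$. Hence
$$De^{-\ell}\le\frac{D}{1+x}\le\kappa s\ell_*,\qquad |S|\le\min\{D,\kappa s\}\le2\kappa s\ell_*,\qquad\log(1/\delta)\le\kappa s\ell_*. \tag{14}$$
So $L=64\kappa s\ell$ in Theorem 1, and $r=\sigma\sqrt{s/\Lambda}$. From (12) and (13),
$$\|\Delta\|_1\le(20r^2+32r^2)/\sigma=52\sigma s/\Lambda .$$
Assumption 1 then gives
$$\|\Delta\|_2\le\max\{t/\sqrt\Lambda,\ \|\Delta\|_1/(4\sqrt s)\}\le20\sigma\sqrt s/\Lambda .$$

**(b)** Put $q=X^\top E\mathbf e$, $\nu_0=cR\eta/\sqrt m$ and $u_0=\log(4d/\delta)$. Polarization and (7) give $\Pr(|q_j|>\nu_0\sqrt u)\le2e^{-u}$ for $1\le u\le u_0$.

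Let $Y_j=\min\{q_j^2/\nu_0^2,u_0\}$. With probability at least $1-\delta/2$, we have $Y_j=q_j^2/\nu_0^2$ for all $j$. Also $\Pr(Y_j>u)\le e^{1-u}$ for all $u\ge0$, so $\mathbb Ee^{Y_j/2}\le1+e\le4$.

Put $b_j=(\mu_j+\sigma/2)/\nu_0$, so that $b_j^2/2\ge\mu_j^2/\sigma_0^2+\ell$. For $z,b\ge0$ we have $(z-b)_+^2\le(z^2-b^2)_+\le e^{(z^2-b^2)/2}$. Therefore
$$\mathbb E\sum_j(\sqrt{Y_j}-b_j)_+^2\le4De^{-\ell}\le4\delta s\ell ,$$
where the last step uses $x/(1+x)\le\log(1+x)$ with $x=D/(s\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_j(|q_j|-\mu_j-\sigma/2)_+^2\le8\nu_0^2s\ell\le\sigma^2s .$$

On this event, $|\langle q,\Delta\rangle|\le G(\widehat w)+\frac\sigma2\|\Delta\|_1+\sigma\sqrt s\|\Delta\|_2$. Substituting in (10),
$$\tfrac\lambda2\|\Delta\|_2^2+\tfrac\sigma2\|\Delta_{S^c}\|_1\le\tfrac52\sigma\sqrt s\|\Delta\|_2 .$$
Hence $\|\Delta\|_2\le5\sigma\sqrt s/\lambda$ and $\|\Delta\|_1\le6\sqrt s\|\Delta\|_2\le30\sigma s/\lambda$. ∎

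### A.3 Proof of Proposition 1

Write $\mathcal E_\ell=F(w_\ell)-F(w_*)$ and $\ell_0=\lfloor\log(1+D/(\kappa s))\rfloor$. By Theorem 1 and (14), $\mathcal E_{\ell_0}\le C\eta^2\kappa s\ell_*/m$ with probability at least $1-\delta$.

Condition on $A$. Put $z_\ell=X(w_\ell-w_*)$, $u_\ell=\ell+\log(1/\delta)+5$ and $\epsilon_\ell=2c\sqrt{u_\ell/m}\le1/4$. Apply (17) below to $A'$ and $\operatorname{span}(\mathbf e,z_\ell)$ with $u=u_\ell$. The total failure probability is at most $\sum_\ell81e^{-u_\ell}\le\delta$. Outside this event, (8) and (9) give, for all $\ell$,
$$|\widehat F'(w_\ell)-\widehat F'(w_*)-\mathcal E_\ell|\le\tfrac18\|z_\ell\|_2^2+\epsilon_\ell\eta\|z_\ell\|_2\le\tfrac12\mathcal E_\ell+8c^2\eta^2u_\ell/m .$$
The selected index $\hat\ell$ therefore satisfies $\frac12\mathcal E_{\hat\ell}\le\frac32\mathcal E_{\ell_0}+16c^2\eta^2u_{\ell_0}/m$. Since $u_{\ell_0}\le C\kappa s\ell_*$, the first claim follows. The second follows from (8). ∎

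### A.4 Proof of Theorem 3

Since $w_*$ is feasible for (5), inequality (10) holds for $\widetilde w$ with $\sigma=0$. The vector $\Delta=\widetilde w-w_*$ is $2s$-sparse. Apply Lemma 1 with $k=2s$, $a_j=\mu_j^2/\sigma_0^2$ and $L=2L_D$, noting that $Z=D$. Then (11)–(13) follow as in A.1, and (8) bounds the objective. Finally, $\|\Delta\|_2\le t/\sqrt{\Lambda_0}$ and $\|\Delta\|_1\le\sqrt{2s}\|\Delta\|_2$. ∎

### A.5 Proof of Theorem 4

**The instance.** Put $S=\{1,\dots,s\}$, $k=d-s$, $\beta=\sqrt{\Lambda/2}$ and $\ell=\log(1+d\Lambda/s)$. In this proof $\sigma$ is arbitrary and is not tied to $\ell$. Choose $X$ with
$$X^\top X=\begin{pmatrix}2\Lambda I_s&\frac{\beta}{\sqrt{sk}}\mathbf 1\mathbf 1^\top\\[2pt] \frac{\beta}{\sqrt{sk}}\mathbf 1\mathbf 1^\top&I_k\end{pmatrix}.$$
The columns have norm at most one. Also $X^\top X\succeq\Lambda I$, because $\beta^2\le\Lambda(1-\Lambda)$.

Let $w_*=\tau\mathbf 1_S$. For small $\tau$ there is a unit vector $\mathbf e$ with $X^\top\mathbf e=-\tau\mathbf 1-\lambda w_*$, since $X$ has rank $d<n$. Set $y=Xw_*-\mathbf e$. Then $w_*$ minimizes (1), and every $\mu_j$ is zero. The law of $(AX,Ay)$ depends only on the Gram matrix of $(X,y)$, and so not on $n$.

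**A consequence of small error.** Fix the instance and let $m\to\infty$. Let $\mathcal B$ be the event that the claimed bound fails for some $\sigma$ and $p$. On $\mathcal B$, consider this $\sigma$, for which $\Delta=O(m^{-1/2})$. The gradient of the smooth part of $\widehat F$ at $\widehat w$ is
$$(X^\top X+\lambda I)\Delta+\tilde q-\tau\mathbf 1,\qquad\tilde q=X^\top E(\mathbf e+X\Delta).$$
Here $\tilde q=q+O_P(1/m)$, where $q=X^\top E\mathbf e=O_P(m^{-1/2})$. Outside an event of probability $o(1)$, every entry of the gradient is negative, and $\widehat w_j>0$ on $S$. The optimality conditions then give $\widehat w\ge0$ and
$$\big((X^\top X+\lambda I)\Delta+\tilde q\big)_j\ge-\sigma\quad\text{for all }j,\text{ with equality on }S .$$

Put $\alpha=s^{-1/2}\sum_{j\in S}\Delta_j$. Summing the equalities and dividing by $\sqrt s$ gives
$$\frac\beta{\sqrt k}\|\Delta_{S^c}\|_1+\sigma\sqrt s\le3\Lambda|\alpha|-\frac1{\sqrt s}\sum_{j\in S}\tilde q_j. \tag{15}$$
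Let $x=\beta\sqrt{k/s}$ and $N=\lfloor k/\max\{2,x\}\rfloor\ge1$, so that $\beta N/\sqrt k\le\sqrt s$. Sum the inequalities over any $J\subseteq S^c$ of size $N$, and multiply by $\beta/\sqrt k$. This gives
$$-\frac\beta{\sqrt k}\sum_{j\in J}\tilde q_j\le\frac{2\beta}{\sqrt k}\|\Delta_{S^c}\|_1+\Lambda|\alpha|+\sigma\sqrt s. \tag{16}$$
Define
$$\Psi(\xi)=\frac2{\sqrt s}\sum_{j\in S}\xi_j+\frac\beta{\sqrt k}\max_{J\subseteq S^c,\,|J|=N}\sum_{j\in J}(-\xi_j).$$
By (15), (16) and $|\alpha|\le s^{1/2-1/p}\|\Delta\|_p$, we obtain $\Psi(\tilde q)\le7\Lambda|\alpha|\le7c_0\sqrt{s\ell/m}$.

**The Gaussian limit.** By the central limit theorem, $\sqrt m\,q$ converges in law to $\xi\sim\mathcal N(0,X^\top X+X^\top\mathbf e\mathbf e^\top X)$. Hence
$$\limsup_m\Pr(\mathcal B)\le\Pr\big(\Psi(\xi)\le7c_0\sqrt{s\ell}\big).$$

The coordinates of $\xi$ off $S$ are independent standard normals plus a common centered term. Form $N$ disjoint groups of $\lfloor k/N\rfloor\ge2$ of them, and take the smallest in each group. The expected maximum of $M\ge2$ independent standard normals is at least a constant times $\sqrt{\log M}$. Therefore
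$$\mathbb E\Psi(\xi)\gtrsim\frac{\beta N}{\sqrt k}\sqrt{\log(k/N)}\gtrsim\sqrt{s\log(1+x^2)} .$$
Since $x^2\ge d\Lambda/(3s)$, it follows that $\mathbb E\Psi(\xi)\ge c_1\sqrt{s\ell}$.

The covariance of $\xi$ is at most $2X^\top X$. So $\Psi(\xi)$ is a maximum of Gaussian linear forms, each of variance at most $2(2\sqrt{2\Lambda}+\beta)^2=25\Lambda$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi(\xi)\le25\Lambda\le50s\ell$. For $c_0\le c_1/14$, Cantelli's inequality gives
$$\limsup_m\Pr(\mathcal B)\le\frac{50}{50+c_1^2/4}<1.$$
Decreasing $c_0$ if necessary completes the proof. ∎

### A.6 Proof of Theorem 5

We use the following lemma, which is proved in Appendix B.

**Lemma 3.** *For $1\le s\le d$ there is a set $\mathcal V\subseteq\{0,1\}^d$ of $s$-sparse vectors, at pairwise Hamming distance at least $s/32$, with the following property. Fix $\theta\in\mathbb R^d$, $b,\zeta>0$, $\delta\le1/12$ and $n\ge C(m+d+\log(1/\delta))$. Consider the inputs*
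$$y=Q(\theta+bv)+z,\qquad v\in\mathcal V,\quad Q^\top Q=I_d,\quad Q^\top z=0,\quad\|z\|_2\le\zeta .$$
*Suppose that an oblivious method recovers $v$ from $(A,Q,Ay)$ with probability at least $1-\delta$ on every such input. Then $mb^2s/\zeta^2\ge c_0\big(s\log(1+d/s)+\log(1/\delta)\big)$.*

Take $X=\sqrt\phi\,Q$, $\theta=(\tau/\sqrt\phi)\mathbf 1$, $\zeta=\eta/2$ and $b=c_1\eta\sqrt{L_d/(ms)}$. Choose $c_1\le1/4$ so small that the conclusion of Lemma 3 fails.

The columns have norm at most $R$, and $\Lambda\le\phi+\lambda\le2\Lambda$. In particular, Assumption 1 holds. Soft thresholding gives $w_*=\sqrt\phi\,bv/(\phi+\lambda)$, which is $s$-sparse. Its residual satisfies
$$\|\mathbf e\|_2\le b\sqrt s+\tau\sqrt{d/\phi}+\eta/2\le\eta .$$

Solutions for distinct $v$ are at $\ell_p$ distance at least $\frac{\sqrt\phi\,b}{2\Lambda}(s/32)^{1/p}$. An estimate whose error is less than half of this identifies $v$. By Lemma 3, no method can produce such an estimate with probability at least $1-\delta$ on every instance. ∎

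### A.7 Proof of Theorem 6

**(a)** The case $y=0$ is trivial. Otherwise take $R=1$ and $\eta=\sqrt{2F(w_*)}$, so that $\|\mathbf e\|_2\le\eta\le\|y\|_2\le1$. With $\sigma=0$ the estimator does not depend on $\eta$. Lemma 2(a) gives
$$D\le4\tau^{-2}+d\exp\big(-m\tau^2/(240c)^2\big)\le5\tau^{-2}.$$
Moreover, $\log d\le\log(2+\tau^2d)+\tau^{-2}$. So Theorem 1 applies with $\ell=0$ and $L\le10\tau^{-2}+\log(1/\delta)$. It bounds the excess objective by $\epsilon\eta^2/2=\epsilon F(w_*)$.

**(b)** Since $F(w_*)\le1/2$, identity (8) shows that a $(1+\epsilon)$-approximation $w$ has $\|X(w-w_*)\|_2^2\le\epsilon$. Put $s=\lfloor1/(16\tau^2)\rfloor$, $\zeta=1/2$ and $\delta=1/12$. We apply Lemma 3 twice.

First take $X=Q$, $\theta=0$ and $b=2\tau$. Then $\|y\|_2\le1$ and $w_*=\tau v$. Distinct solutions are at squared distance at least $\tau^2s/32\ge2^{-10}$, so for small $\epsilon$ the method identifies $v$. Hence $m\gtrsim\tau^{-2}\log(2+\tau^2d)$.

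Next use the lemma in dimension $s$, and let $X$ be $Q$ padded with $d-s$ zero columns. Take $\theta=\tau\mathbf 1$ and $b=12\sqrt{\epsilon/s}$. For small $\epsilon$ we have $\|y\|_2\le1$, and $w_*=(bv,0)$. Distinct vectors $Xw_*$ are at squared distance at least $144\epsilon/32>4\epsilon$, so the method again identifies $v$. Hence $m\gtrsim s/\epsilon\gtrsim\tau^{-2}/\epsilon$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

The unit sphere of a subspace $V$ has a $1/4$-net of size at most $9^{\dim V}$. The norm of a symmetric form on $V$ is at most twice its largest absolute value on the net [23]. Let $P_V$ be the orthogonal projection onto $V$. For $1\le u\le u_0$, (7) then gives
$$\Pr\big(\|P_VEP_V\|_2>2c\sqrt{u/m}\big)\le9^{\dim V}e^{-u}. \tag{17}$$

Replace each $a_j$ by $\min\{a_j,\log d\}$. This can only decrease $B$, and it increases $Z$ by at most one. Since $L\ge1$, the new value of $Z$ satisfies $k\log(1+Z/k)\le2L-\log(1/\delta)$.

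For a set $T$ of indices, let $\pi(T)=\sum_{j\in T}a_j$, and let $P_T$ be the projection onto $\operatorname{span}\{x_j:j\in T\}$. The next lemma is deterministic.

**Lemma 4.** *Let $J$ be a set of indices, $M>0$, $\rho\ge0$ and $\xi\in\mathbb R^n$. Suppose that $\|P_T\xi\|_2^2\le\rho^2(\pi(T)+M)$ for all $T\subseteq J$ with $\pi(T)\le M+\log d$. Then every $v$ supported in $J$ satisfies*
$$|\langle\xi,Xv\rangle|\le\sqrt2\,\rho\big(\sqrt M\,\|Xv\|_2+B(v)\big).$$

*Proof.* By continuity we may assume $\rho>0$. Among the sets in the hypothesis, choose $T$ to maximize $\|P_T\xi\|_2^2-2\rho^2\pi(T)$. The empty set has value zero, so
$$2\rho^2\pi(T)\le\|P_T\xi\|_2^2\le\rho^2(\pi(T)+M).$$
Hence $\pi(T)\le M$ and $\|P_T\xi\|_2^2\le2\rho^2M$.

For $j\in J$, the set $T'=T\cup\{j\}$ is also a competitor, because $a_j\le\log d$. Thus
$$\|P_{T'}\xi-P_T\xi\|_2^2=\|P_{T'}\xi\|_2^2-\|P_T\xi\|_2^2\le2\rho^2a_j .$$
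It follows that $|\langle\xi-P_T\xi,x_j\rangle|=|\langle P_{T'}\xi-P_T\xi,x_j\rangle|\le\sqrt2\rho R\sqrt{a_j}$. The claim now follows from
$$\langle\xi,Xv\rangle=\langle P_T\xi,Xv\rangle+\sum_{j\in J}v_j\langle\xi-P_T\xi,x_j\rangle.\qquad\square$$

**The good event.** Put $K=25L+\log d$. For $C$ large enough, $5K\le u_0$ and $\epsilon:=2c\sqrt{5K/m}\le1/8$. Let $V_T$ be the span of $\mathbf e$ and the $x_j$ with $j\in T$. We claim that, with probability at least $1-\delta$,
$$\|P_{V_T}EP_{V_T}\|_2\le2c\sqrt{\frac{\pi(T)+25L}{m}}\quad\text{whenever }|T|\le k\text{ and }\pi(T)\le4K. \tag{18}$$
Let $\vartheta=(1+Z/k)^{-1}$. By (17), the failure probability is at most
$$9e^{-25L}\sum_{|T|\le k}9^{|T|}e^{-\pi(T)}\le9e^{-25L}\vartheta^{-k}\prod_j(1+9\vartheta e^{-a_j})\le9e^{-25L}\vartheta^{-k}e^{9\vartheta Z}.$$
Since $\vartheta Z\le k\log(1+Z/k)$, this is at most
$$9\exp\big(-25L+10k\log(1+Z/k)\big)\le9e^{-5L}\delta\le\delta .$$
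From now on assume (18). Let $v$ be $k$-sparse, with support $J$.

**The first inequality.** By (18), Lemma 4 applies with $\xi=E\mathbf e$, $M=25L$ and $\rho=2c\eta/\sqrt m$. The inequality follows because $10\sqrt2<15$.

**The second inequality.** Call $T\subseteq J$ *light* if $\pi(T)\le2K$. For light sets $T$ and $T'$, applying (18) to $T\cup T'$ gives $\|P_TEP_{T'}\|_2\le\epsilon$. Put $\Gamma=\|Xv\|_2+B(v)/\sqrt K$.

Let $T'$ be light, and let $z$ be a unit vector in the range of $P_{T'}$. Lemma 4 with $\xi=Ez$, $M=K$ and $\rho=\epsilon/\sqrt K$ gives $|\langle Ez,Xv\rangle|\le\sqrt2\epsilon\Gamma$. Since $E$ is symmetric, $\|P_{T'}EXv\|_2\le\sqrt2\epsilon\Gamma$ for every light $T'$.

Apply Lemma 4 once more, with $\xi=EXv$, $M=K$ and $\rho=\sqrt2\epsilon\Gamma/\sqrt K$. This gives
$$|\langle EXv,Xv\rangle|\le2\epsilon\Gamma^2\le\Gamma^2/4 .$$
Hence $\|Xv\|_2\le\|AXv\|_2+\Gamma/2$. Rearranging and using $K\ge L$ completes the proof. ∎

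### B.2 Proof of Lemma 2

For the first claim, split the sum in (6) according to whether $\mu_j<\gamma$. Part (a) follows from
$$N(\tau/2)\,\tau^2/4\le\|X^\top\mathbf e\|_2^2\le\|X\|_2^2\eta^2.$$

For (b), let $w'$ be the $s$-sparse minimizer at $\tau-2\gamma$, with support $S'$, and put $\Delta=w_*-w'$. Adding (8) for the two problems gives
$$\|\Delta\|_H^2\le2\gamma(\|w'\|_1-\|w_*\|_1)\le2\gamma(\|\Delta_{S'}\|_1-\|\Delta_{S'^c}\|_1).$$
Thus $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$, and Assumption 1 yields $\|\Delta\|_H^2\le4\gamma^2s/\Lambda$.

If $j\notin S'$ and $\mu_j<\gamma$, then $|x_j^\top(Xw'-y)|\le\tau-2\gamma$ and $|x_j^\top\mathbf e|>\tau-\gamma$. So $|x_j^\top X\Delta|>\gamma$. If there were $k$ such indices, we would have
$$k\gamma^2\le\phi_{\max}(k)\|X\Delta\|_2^2\le4\gamma^2s\phi_{\max}(k)/\Lambda,$$
which contradicts the choice of $k$.

For (c), fix the support $S$, the signs on $S$, and an index $j\notin S$. If $x_j=0$, then $\mu_j=\tau$. Otherwise, the optimality conditions make $x_j^\top\mathbf e$ an affine function of $y$ with gradient
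$$-\big(I-X_S(X_S^\top X_S+\lambda I)^{-1}X_S^\top\big)x_j .$$
This vector is nonzero under either hypothesis. So $\mu_j=0$ confines $y$ to two hyperplanes. There are finitely many choices of $S$, the signs and $j$. ∎

### B.3 Proof of Lemma 3

**The packing.** The sparse Varshamov–Gilbert lemma [24] states that, for $1\le s'\le d/8$, there are at least $(1+d/(2s'))^{s'/8}$ binary vectors of weight $s'$ at pairwise distance at least $s'/2$. Use it with $s'=\min\{s,\lfloor d/8\rfloor\}\ge s/16$. If $d<8$, take a single vector of weight one instead. Adding the zero vector gives $\mathcal V$. With $M=|\mathcal V|-1\ge1$, we have $1+\log M\gtrsim s\log(1+d/s)$.

**A random input.** We may assume that $A$ has $m$ orthonormal rows, since the decoder knows $A$ and enlarging the row space only helps it. Draw $Q$ uniformly among matrices with orthonormal columns, and draw $z\sim\mathcal N(0,\frac{\zeta^2}{4n}(I-QQ^\top))$. Then $\Pr(\|z\|_2>\zeta)\le e^{-n/2}\le\delta$.

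Write $Q=U(U^\top U)^{-1/2}$ with $U$ standard Gaussian. The Gaussian singular value bounds [23] give, with probability at least $1-4e^{-t^2/2}$,
$$\|AU\|_2\le\sqrt m+\sqrt d+t,\qquad s_{\min}(U)\ge\sqrt n-\sqrt d-t .$$
So the event $\Omega=\{\|AQ\|_2\le1/2\}$ has probability at least $1-\delta$. Let $\mathbb P_v$ be the law, conditional on $\Omega$, of the observations and the method's own randomness when the hidden vector is $v$. Under $\mathbb P_v$, the method outputs $v$ with probability at least $1-3\delta\ge3/4$.

**The information bound.** Given $(A,Q)\in\Omega$, the vector $Ay$ is Gaussian with mean $AQ(\theta+bv)$. Its covariance does not depend on $v$ and is at least $\frac{3\zeta^2}{16n}I$. Since $\mathbb E\|AQv\|_2^2\le ms/n$,
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le\frac{8nb^2}{3\zeta^2}\,\mathbb E\big[\|AQv\|_2^2\mid\Omega\big]\le\frac{3mb^2s}{\zeta^2}.$$

Under $\mathbb P_0$, some nonzero $v\in\mathcal V$ is output with probability at most $3\delta/M$. For this $v$, the data processing inequality gives
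$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\ge\tfrac34\log\frac M{3\delta}-\log2\ge\tfrac14\log\frac M{3\delta}\gtrsim s\log(1+d/s)+\log(1/\delta).$$
Comparing the two bounds proves the lemma. ∎
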